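\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\smin}{\operatorname{min}^{\varepsilon}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1}}

\title[The Critical Horizon of BAR-SOT]{The Critical Horizon of BAR-SOT: When the Periodic Dual Oscillates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
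The BAR-SOT method of Srinivasan, Turkay and Honnappa computes the average cost of a controlled jump process from a Hamilton--Jacobi--Bellman equation with a periodic boundary condition on an arbitrary horizon $T$. We ask whether the set of solutions can depend on $T$. It can, when the jump rate at a state of size $n$ grows like $a\sqrt n$, and the critical horizon is exactly $2\pi/a$. For $T<2\pi/a$, every solution that is bounded above is a stationary potential plus a linear function of time. No stability, irreducibility or growth condition is needed. Conversely, one explicit model, in which all policies are stable and have the same cost, has oscillating solutions that are bounded above for every $T>2\pi/a$. They grow at most like $\exp(Cn^\theta)$ with $\theta=(2\pi/aT)^2$, and no smaller exponent is possible in any model with these rates. The transition is caused by control, since without control there is no such oscillation at any horizon. The results hold with or without entropy regularization. The main tool is a causal self-transport of the Poisson clock, built from delayed reflections.
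\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}

\citet{sth} recast average-cost control of a Markov jump process as the problem of transporting a law back to itself over a horizon $T$. The dual of their formulation, called BAR-SOT, is the periodic boundary-value problem (BVP)
\begin{equation}\label{eq:bvp}
\partial_tf_t+\cH f_t=0\quad(0\le t\le T),\qquad f_T-f_0=Tg,
\end{equation}
for a function $f$ and a constant $g$. Each solution of the average-cost optimality equation (ACOE) $g+\cH h=0$ gives a solution $f_t=h+(t-T)g$ on every horizon. We call these solutions \emph{stationary}, and all others \emph{oscillating}. For bounded jump rates, and under stability or moment hypotheses, \citet[Sections 5 and 7]{sth} show that the solutions in their classes are stationary. The choice of $T$ is then immaterial.

Their primal theory allows unbounded rates, but their dual theory does not. Such rates are common. For example, under a quadratic power cost the optimal speed of a server holding $n$ jobs is of order $\sqrt n$ \citep{wat}. It is therefore natural to ask whether the horizon is always immaterial. \emph{Can a model have only stationary solutions on short horizons and acquire oscillating ones on long horizons?} Since $-f$ plays the role of a cost-to-go, we study solutions that are bounded above, a condition that \citet{sth} also impose in the regularized problem.

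The answer is yes, and for rates of order $a\sqrt n$ the critical horizon is $2\pi/a$. A heuristic for this value runs as follows. The time taken to reach size $n$ has variance at least about $\sum_{k\le n}(a^2k)^{-1}\approx a^{-2}\log n$. This randomness damps an oscillation of period $T$ by the factor $n^{-2\pi^2/(aT)^2}$. On the other hand, a positive cost-to-go cannot decay faster than the jump rate, so its logarithm oscillates by at most $O(\sqrt n)$. The two powers of $n$ balance at $aT=2\pi$.

The heuristic hides two difficulties. First, the damping acts on the cost-to-go and not on its logarithm. For an uncontrolled chain the heuristic is in fact wrong, and there is no transition. We show that a controller can cancel the discrepancy between the two. Second, the damping factor comes from Fourier analysis, which is not available for a nonlinear equation. The natural substitute, a reflection coupling of successive holding times, gives only the constant $\pi^2/\sqrt3\approx5.70$. We reach $2\pi$ by reflecting long groups of holding times with a delay.

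Section~\ref{sec:results} states the results. Section~\ref{sec:clock} constructs the coupling and derives a nonlinear smoothing estimate from it. Section~\ref{sec:below} proves stationarity below the critical horizon, and Section~\ref{sec:above} constructs the oscillating solutions above it. Section~\ref{sec:discussion} lists what remains open.

\subsection{Literature Survey}\mbox{}

\topic{Stationarity for Bellman equations.}
The closest results are the two well-posedness theorems of \citet{sth}. Long-time behavior on finite graphs is studied by \citet{gm}, and Liouville properties of fully nonlinear operators under Lyapunov-type conditions by \citet{bc}. With bounded rates, \eqref{eq:bvp} is a continuous-time form of the averaged iteration of a nonexpansive map. Bounded orbits of such iterations are asymptotically regular \citep{ishikawa}, and \citet{bravo} obtain sharp rates by optimal transport. Here neither the rates nor the solutions are bounded, and no policy is assumed stable.

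\topic{The linear theory.}
Positive solutions of the heat equation are classically analyzed through Harnack inequalities \citep{kt}. \citet{hua} and \citet{huayang} treat ancient solutions on graphs under growth conditions. \citet{rosler} relates the tail $\sigma$-field of a one-dimensional diffusion to the variance of its hitting times. The uncontrolled part of our first theorem is in the spirit of this literature and is included for contrast. We know of no earlier threshold for controlled chains.

\topic{Minimal periods.}
A nonconstant periodic orbit of an $L$-Lipschitz vector field has period at least $2\pi/L$ in Euclidean space \citep{yorke}. In general Banach spaces the sharp bound is $6/L$ \citep{bfm}. A nonlinear equation can thus beat the constant suggested by Fourier analysis. Our results show that a Bellman equation does not do so in the present problem.

\topic{Couplings and causal transport.}
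We use reflection couplings \citep{lr} and one-dimensional barriers for a modulus of continuity \citep{ac}. Markovian couplings can miss the spectral rate \citep{bk}, and delayed couplings appear, for another purpose, in \citet{kendall}. For causal transport see \citet{bblz}. One of our a priori bounds adapts the coupling by change of measure of \citet{atw}. The new ingredient is a delayed reflection that satisfies a pointwise density bound, so that it applies to solutions of unrestricted growth.

\section{The Periodic Problem with Unbounded Rates}\label{sec:results}

Let $\mathcal S$ be countable. At a state $x$, an action $u$ from a nonempty set $\mathcal U(x)$ incurs cost at rate $c(x,u)\in[0,\infty)$ and produces jumps at rates $q(x,y;u)$. Put
\[
\cG^uf(x)=\sum_yq(x,y;u)[f(y)-f(x)],\qquad \cH f(x)=\sup_{u\in\mathcal U(x)}\{\cG^uf(x)-c(x,u)\},
\]
and $\bar q(x)=\sup_u\sum_yq(x,y;u)$.

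\begin{assumption}[Square-root rates]\label{as:rates}
There is a size function $|\cdot|:\mathcal S\to\mathbb Z_+$ with finite sublevel sets such that $q(x,y;u)=0$ whenever $|y|>|x|+1$. The function $\bar q$ is finite, and $\limsup_{|x|\to\infty}\bar q(x)/\sqrt{|x|}\le a$ for a constant $a>0$.
\end{assumption}

\begin{assumption}[Coercive cost]\label{as:cost}
$\inf_uc(x,u)\to\infty$ as $|x|\to\infty$.
\end{assumption}

For $\varepsilon>0$ and a reference kernel $r_x$, the soft Hamiltonian is
\[
\cH^\varepsilon f(x)=\varepsilon\log\int e^{(\cG^uf(x)-c(x,u))/\varepsilon}\,r_x(du).
\]
By the Gibbs variational principle, this is the Hamiltonian of the model whose actions are the laws $\nu$ on $\mathcal U(x)$ of finite cost $\int c\,d\nu+\varepsilon D_{\rm KL}(\nu\|r_x)$, with rates $\int q\,d\nu$. That model inherits both assumptions, so the general results below cover $\cH^\varepsilon$. We write $\cH^0=\cH$.

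A solution of \eqref{eq:bvp} is required to be $C^1$ in $t$ at each state. Growth bounds refer to $|x|\to\infty$ and are uniform in $t\in[0,T]$.

\begin{theorem}[Stationarity]\label{thm:below}
Let Assumptions~\ref{as:rates} and~\ref{as:cost} hold, and let $f$ be a solution of \eqref{eq:bvp} that is bounded above. Then $f$ is stationary in each of the following cases.
\begin{enumerate}
\item[(i)] $T<2\pi/a$.
\item[(ii)] $\log(1+|f|)=O(|x|^\theta)$ for some $0<\theta<(2\pi/aT)^2$.
\item[(iii)] Every $\mathcal U(x)$ is a singleton.
\end{enumerate}
\end{theorem}

A single model shows that (i) and (ii) are sharp.

\begin{example}[A tree with restarts]\label{ex:tree}
Let $\mathcal S$ be the rooted tree in which a vertex $x$ of depth $|x|=n$ has $n+1$ children $x0,\dots,xn$. The root jumps to its child at rate one. At depth $n\ge1$ the action is a choice of child, and jumps occur at rate $\Lambda_n=a\sqrt n$. A jump leads to the chosen child with probability $\rho_n=(n/(n+1))^4$, and to the root otherwise. The cost is $|x|$ and the reference kernel is uniform.

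Under every policy the depth is the same positive recurrent chain, with invariant law proportional to $n^{-9/2}$ for $n\ge1$. Hence all policies have the same finite average cost.
\end{example}

\begin{theorem}[Oscillation]\label{thm:above}
In Example~\ref{ex:tree}, let $T>2\pi/a$ and $\varepsilon\ge0$. Then \eqref{eq:bvp} with Hamiltonian $\cH^\varepsilon$ has an oscillating solution that is bounded above and satisfies $\log(1+|f|)=O(|x|^\theta)$ with $\theta=(2\pi/aT)^2$.
\end{theorem}

\begin{remark}[The induced control oscillates too]
No time-independent control, randomized or not, attains the supremum in the Hamiltonian of this solution at all $(t,x)$. Otherwise $f$ would solve the BVP of an uncontrolled model, contrary to Theorem~\ref{thm:below}(iii). In particular, for $\varepsilon>0$ its Gibbs kernel depends on time.
\end{remark}

The method also treats polynomially weighted classes with no one-sided bound.

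\begin{proposition}[Two-sided classes]\label{prop:two}
Under Assumption~\ref{as:rates}, every solution with $f=O(|x|^\gamma)$ and $0<\gamma<2\pi^2/(aT)^2$ is stationary. This fails at $\gamma=2\pi^2/(aT)^2$ for a pure birth chain with zero cost.
\end{proposition}

For the quadratic weight used in the examples of \citet{sth}, this threshold is $T=\pi/a$. Proposition~\ref{prop:two} is proved in Appendix~\ref{app}.

\section{Causal Self-Transport of the Poisson Clock}\label{sec:clock}

\subsection{Uniformization and Causal Transforms}

Let Assumption~\ref{as:rates} hold. Extend a solution to $t\in\mathbb R$ by $f_{t+T}=f_t+Tg$, and set $w(t,x)=K-f(-t,x)-gt$ for a constant $K$. Then $w$ is $T$-periodic and
\begin{equation}\label{eq:w}
\partial_tw=\inf_u\{c-g+\cG^uw\}.
\end{equation}
The solution $f$ is stationary exactly when $w$ does not depend on $t$. It is bounded above on $[0,T]\times\mathcal S$ exactly when $w$ is bounded below.

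For a positive $\Lambda\ge\bar q(x)$ let $P^u=I+\cG^u/\Lambda$. Then $\partial_tw+\Lambda w=\Lambda F$ at $x$, and periodicity gives
\begin{equation}\label{eq:F}
w(t,x)=\int_0^\infty\Lambda e^{-\Lambda s}F(t-s,x)\,ds,\qquad F:=\inf_u\Big\{\frac{c-g}\Lambda+P^uw\Big\}.
\end{equation}

We iterate this identity. Fix $x$, an integer $m\ge1$, and $\Lambda$ dominating $\bar q$ on $\{|y|\le|x|+m\}$. Under $\E_\Lambda$, let $\xi=(\xi_1,\dots,\xi_m)$ be independent exponential variables of rate $\Lambda$, and write $S(\xi)=\sum_i\xi_i$. Starting from $X_0=x$, a \emph{strategy} $\sigma$ selects $U_i$ as a measurable, finitely valued function of $\xi_1,\dots,\xi_i$ and $X_0,\dots,X_{i-1}$. Then $X_i$ is drawn from $P^{U_i}(X_{i-1},\cdot)$. For fixed $\xi$, define
\begin{equation}\label{eq:J}
J_\sigma(\xi,s)=\E\Big[\sum_{i=1}^m\frac{c(X_{i-1},U_i)-g}{\Lambda}+w(s,X_m)\Big].
\end{equation}
Then
\begin{equation}\label{eq:dp}
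w(t,x)=\inf_\sigma\E_\Lambda J_\sigma(\xi,t-S(\xi)),\qquad F(t,x)=\inf_\sigma\E_\Lambda J_\sigma(\xi,t+\xi_1-S(\xi)).
\end{equation}
Indeed, iterating \eqref{eq:F} gives ``$\le$''. Conversely, the functions $t\mapsto P^uw(t,y)$, $u\in\mathcal U(y)$, are equicontinuous. Nearly minimizing actions in \eqref{eq:F} can therefore be chosen as periodic step functions of time, which gives ``$\ge$''.

A \emph{causal transform} of $\xi$ is a vector $\hat\xi\in(0,\infty)^m$ in which each $\hat\xi_i$ is a measurable function of $\xi_1,\dots,\xi_i$ and of an independent seed. For each value of the seed, feeding $\hat\xi$ to $\sigma$ produces another strategy. Hence
\begin{equation}\label{eq:causal}
w(t,x)\le\E_\Lambda J_\sigma(\hat\xi,t-S(\xi))\qquad\text{for all $t$ and $\sigma$.}
\end{equation}

\subsection{Delayed Reflection}

If $\hat\xi$ has the law of $\xi$ and $\Lambda=1$, then $S(\hat\xi)-S(\xi)$ has variance at most $4m$. The next lemma shows that a causal transform can nearly attain this bound, in a form that holds against every test function.

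\begin{lemma}[Delayed reflection]\label{lem:delay}
For every $v\in(0,4)$ there are $m$, $R$ and $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there is a causal transform $\hat\xi$ such that $\Delta=S(\hat\xi)-S(\xi)$ satisfies $|\Delta|\le R$ and
\begin{equation}\label{eq:delay}
\E_1\big[e^{-\eta\Delta^2}\varphi(\hat\xi)\big]\le e^{-\eta vm}\,\E_1\varphi(\xi)\qquad\text{for all measurable }\varphi\ge0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (a law-preserving transform).} Fix $M>0$ and write $\xi_i=MN_i+Y_i$, with $N_i\in\mathbb Z_+$ and $Y_i\in[0,M)$. By memorylessness, all the $N_i$ and $Y_i$ are independent. Let $m=k\ell$, and divide the indices into $k$ consecutive groups of length $\ell$. Let $\Sigma_j$ be the sum of the $Y_i$ in group $j$, and $G$ its distribution function.

Use the seed to define $\tilde Y$ as follows. Its first group is an independent copy of a group of $Y$. For $j<k$, its group $j+1$ is drawn from the conditional law of a group given that the sum equals $\tilde\Sigma_{j+1}:=G^{-1}(1-G(\Sigma_j))$. The groups of $\tilde Y$ have the correct law and are independent of each other and of $(N_i)$. Thus $\tilde\xi_i=MN_i+\tilde Y_i$ is a causal transform with the law of $\xi$.

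With $\tilde\Sigma_1$ the sum of the first group of $\tilde Y$, the displacement is
\[
\tilde\Delta:=S(\tilde\xi)-S(\xi)=(\tilde\Sigma_1-\Sigma_k)+\sum_{j<k}(\tilde\Sigma_{j+1}-\Sigma_j).
\]
It satisfies $|\tilde\Delta|\le R_0:=mM$. The $k$ terms are independent and centered, so
\[
\E_1\tilde\Delta^2\ge(k-1)\int_0^1\big(G^{-1}(1-s)-G^{-1}(s)\big)^2ds.
\]
By the central limit theorem and Fatou's lemma, the integral divided by $\ell$ has lower limit at least $4\operatorname{Var}Y_1$ as $\ell\to\infty$. Also $\operatorname{Var}Y_1\to1$ as $M\to\infty$. Fix $M,\ell,k$ so that $\E_1\tilde\Delta^2>vm$.

\emph{Step 2 (spreading the gain).} Let $\mu$ be the law of $\xi$, and let
\[
\chi(z)=\E_1[e^{-\eta\tilde\Delta^2}\mid\tilde\xi=z]\in[e^{-\eta R_0^2},1].
\]
Let $\tilde\mu$ be the probability measure proportional to $\chi\mu$. Under $\tilde\mu$, the conditional density of $z_i$ given $z_1,\dots,z_{i-1}$ is within a factor $e^{\pm\eta R_0^2}$ of $e^{-z_i}$. Let $\Theta_i(z)$ be minus the logarithm of the corresponding conditional survival function at $z_i$. Then $|\Theta_i(z)-z_i|\le\eta R_0^2$, and the triangular map $\Theta$ sends $\tilde\mu$ to $\mu$ \citep{rosenblatt}.

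Set $\hat\xi=\Theta(\tilde\xi)$. This transform is causal and $|\Delta-\tilde\Delta|\le m\eta R_0^2$. Therefore
\[
\E_1[e^{-\eta\Delta^2}\varphi(\hat\xi)]\le e^{O(\eta^2)}\int\chi\,(\varphi\circ\Theta)\,d\mu=e^{O(\eta^2)}\,\E_1[e^{-\eta\tilde\Delta^2}]\;\E_1\varphi(\xi),
\]
with constants independent of $\varphi$. Since $\log\E_1e^{-\eta\tilde\Delta^2}=-\eta\E_1\tilde\Delta^2+O(\eta^2)$, the lemma holds for small $\eta$ with $R=R_0+1$.
\end{proof}

\begin{remark}[The role of the delay]
For a single holding time the best coupling is $(-\log U,-\log(1-U))$, with $U$ uniform. Its difference is logistic, with variance $\pi^2/3<4$, because the exponential law is skewed. Long groups are nearly symmetric, but a group can be reflected only after it has been observed in full.
\end{remark}

\subsection{A Smoothing Estimate}

A $T$-periodic function $J\ge0$ has \emph{log-modulus} $\psi$ if
\[
J(s+\tau)\le e^{\psi(\tau)}J(s)\qquad(s\in\mathbb R,\ 0\le\tau\le T).
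\]
This property is preserved by translations, averages and infima. When $\psi\ge0$, it is also preserved by adding nonnegative constants.

\begin{proposition}[Smoothing over $m$ steps]\label{prop:block}
Let $v\in(0,4)$ and $L\ge1$. Let $\mathcal D\subset C^2[0,T]$ be a compact set of functions with $d>0$, $d''<0$ and $d'(0)>0>d'(T)$. There are $m$ and $\Lambda_0\ge1$, depending only on these data, with the following property.

In the setting of \eqref{eq:J}, let $\Lambda\ge\Lambda_0$. Let $\psi=Bd$, where $d\in\mathcal D$, $0<B\le L\Lambda$ and $\Lambda+\psi'\ge\Lambda/L$. If every $J_\sigma(\xi,\cdot)$ is nonnegative with log-modulus $\psi$, then $w(\cdot,x)$ has log-modulus
\begin{equation}\label{eq:block}
\psi+\frac{vm}{2}\,\frac{\psi''}{(\Lambda+\psi')^2}.
\end{equation}
\end{proposition}

\begin{proof}
Take $v_1\in(v,4)$, and let $m,R,\eta_0$ be given by Lemma~\ref{lem:delay} for $v_1$. Fix $t$ and $\tau$, and put $p=\psi'(\tau)$ and $\lambda=\Lambda+p\ge\Lambda/L$. We suppress $x$.

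\emph{Step 1 (interior shifts).} Suppose that $\lambda\min(\tau,T-\tau)\ge R$. The functions $d''$ are equicontinuous and bounded away from zero. So for large $\Lambda_0$ and all $|\Delta|\le R$,
\[
\psi(\tau+\Delta/\lambda)\le\psi(\tau)+p\Delta/\lambda-\eta\Delta^2,\qquad\eta:=\frac{v|\psi''(\tau)|}{2v_1\lambda^2}.
\]
Here $\eta=O(1/\Lambda)$, so we may assume $\eta\le\eta_0$. Rescale the transform of Lemma~\ref{lem:delay} to rate $\lambda$, so that \eqref{eq:delay} holds under $\E_\lambda$ with $\Delta=\lambda(S(\hat\xi)-S(\xi))$. The two rates are related by $\E_\Lambda Z=(\Lambda/\lambda)^m\E_\lambda[e^{pS(\xi)}Z]$. Using \eqref{eq:causal}, the log-modulus and \eqref{eq:delay} in turn,
\begin{align*}
w(t+\tau)&\le(\Lambda/\lambda)^m\,\E_\lambda\big[e^{pS(\xi)}J_\sigma(\hat\xi,t+\tau-S(\xi))\big]\\
&\le e^{\psi(\tau)}(\Lambda/\lambda)^m\,\E_\lambda\big[e^{-\eta\Delta^2}e^{pS(\hat\xi)}J_\sigma(\hat\xi,t-S(\hat\xi))\big]\\
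&\le e^{\psi(\tau)-\eta v_1m}\,\E_\Lambda J_\sigma(\xi,t-S(\xi)).
\end{align*}
The infimum over $\sigma$ gives \eqref{eq:block} at $\tau$.

\emph{Step 2 (shifts near the endpoints).} By \eqref{eq:dp}, $F$ is nonnegative with log-modulus $\psi$. The tangent to $\psi$ at $\tau$ lies above $\psi$. Together with the periodicity of $F$, this gives
\begin{equation}\label{eq:tangent}
e^{ps'}F(t+\tau-s')\le e^{\psi(\tau)}e^{ps}F(t-s)
\end{equation}
if $p\ge0$ and $\tau+s-s'\ge0$, and also if $p\le0$ and $\tau+s-s'\le T$.

Suppose that $\lambda\tau<R$. For large $\Lambda_0$ this forces $p\ge0$. For $s'\in[0,\tau]$, integrate \eqref{eq:tangent} against $\lambda e^{-\lambda s}ds$ on $(0,\infty)$ to obtain $\Lambda e^{ps'}F(t+\tau-s')\le\lambda e^{\psi(\tau)}w(t)$. Hence
\begin{align*}
w(t+\tau)&=e^{-\Lambda\tau}w(t)+\int_0^\tau\Lambda e^{-\Lambda s'}F(t+\tau-s')\,ds'\\
&\le\big[e^{-\Lambda\tau}+e^{\psi(\tau)}(1-e^{-\lambda\tau})\big]w(t)\le e^{\psi(\tau)}\big[1-e^{-R}(1-e^{-\psi(0)})\big]w(t).
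\end{align*}
The last step uses $\psi(\tau)-p\tau\ge\psi(0)$.

Suppose instead that $\lambda\tau'<R$, where $\tau'=T-\tau$. Now $p\le0$. For $s\in[0,\tau']$, integrating \eqref{eq:tangent} against $\lambda e^{-\lambda s'}ds'$ gives $\lambda w(t+\tau)\le\Lambda e^{\psi(\tau)+ps}F(t-s)$. Since $w(t-\tau')=w(t+\tau)$ and $\psi(\tau)+p\tau'\ge\psi(T)$,
\[
w(t)\ge\big[e^{-\Lambda\tau'}+e^{-\psi(\tau)}(1-e^{-\lambda\tau'})\big]w(t+\tau)\ge e^{-\psi(\tau)}\big[1+e^{-R}(e^{\psi(T)}-1)\big]w(t+\tau).
\]

In both cases $\psi(\tau)$ is lowered by at least a fixed positive multiple of $\min(B,1)$. The reduction required in \eqref{eq:block} is $O(B/\Lambda^2)=O(\min(B,1)/\Lambda)$, which is smaller for large $\Lambda_0$.
\end{proof}

\section{Stationarity Below the Critical Horizon}\label{sec:below}

\subsection{Barriers and A Priori Bounds}

When $\psi$ is of order $\Lambda$, the denominator in \eqref{eq:block} cannot be replaced by $\Lambda^2$. The following family of barriers shows that this nonlinearity does not lower the threshold.

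\begin{lemma}[Barriers of every amplitude]\label{lem:barrier}
Let $0<\beta<\pi/T$. There is a smooth function $(A,\tau)\mapsto d_A(\tau)$ on $[0,\infty)\times[0,T]$ such that
\[
d_A''=-\beta^2d_A(1+Ad_A')^2,\quad 1+Ad_A'>0,\quad d_A\ge1-\frac{\beta T}\pi,\quad d_A'(0)>0>d_A'(T).
\]
\end{lemma}

We write $\osc$ for the maximum minus the minimum over time.

\begin{lemma}[A priori bounds]\label{lem:apriori}
Let Assumption~\ref{as:rates} hold, and let $w\ge1$ be a $T$-periodic solution of \eqref{eq:w}. Then $\osc\log w(\cdot,x)$ is
\begin{enumerate}
\item[(i)] $O(|x|^{1/2})$ in all cases;
\item[(ii)] $O(|x|^{\theta/2})$ if $\log w=O(|x|^\theta)$ with $0<\theta<1$;
\item[(iii)] $O(\log|x|)$ if every $\mathcal U(x)$ is a singleton.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\subsection{Descent Through the Sizes}

\begin{proposition}\label{prop:descent}
Let Assumptions~\ref{as:rates} and~\ref{as:cost} hold, and let $w\ge1$ be a $T$-periodic solution of \eqref{eq:w}. Suppose that $\osc\log w(\cdot,x)=O(|x|^\gamma)$, where $0<\gamma\le\frac12$ and $\gamma<2\pi^2/(aT)^2$. Then $w$ does not depend on $t$.
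\end{proposition}

\begin{proof}
\emph{Step 0 (constants).} Choose $b>a$, $v\in(0,4)$ and $\beta\in(0,\pi/T)$ with
\begin{equation}\label{eq:choice}
v\beta^2>2\gamma b^2 .
\end{equation}
Put $D_A=d_A$ if $\gamma=\frac12$, and $D_A=d_0$ if $\gamma<\frac12$. For an integer $n_0\ge1$ let $n(x)=\max(|x|,n_0)$, and consider the statement
\[
\mathsf B(N,A):\qquad w(\cdot,x)\text{ has log-modulus }Ab\,n(x)^\gamma D_A\text{ whenever }|x|\le N.
\]
Since $D_A\ge1-\beta T/\pi$, there is an $A_*>0$ such that $\mathsf B(N,A_*)$ holds for all $N$ and $n_0$. It continues to hold when a positive constant is added to $w$.

Let $\mathcal D=\{D_A:0\le A\le A_*\}$. Choose $L\ge\max(2,A_*)$ with $1+Ad_A'\ge1/L$ for $A\le A_*$, and take $m$ and $\Lambda_0$ from Proposition~\ref{prop:block}. By coercivity there is an $n_1$ such that $c\ge g$ at all states of size greater than $n_1$. We take $n_0\ge n_1+m$ large, as required below. We then add a constant to $w$ so that
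\begin{equation}\label{eq:K}
w\le\kappa\,(w-m|g|),\qquad\kappa:=(1+m/n_0)^\gamma>1.
\end{equation}

Assume $\mathsf B(N+m,A)$ with $N\ge n_0$ and $0<A\le A_*$. Fix $x$ with $|x|\le N$, and set
\[
n=n(x),\qquad\Lambda=b\sqrt{n+m},\qquad\psi=Ab(n+m)^\gamma D_A.
\]
For large $n_0$, the rate $\Lambda$ exceeds $\Lambda_0$ and dominates $\bar q$ on $\{|y|\le n+m\}$.

\emph{Step 1 (the payoffs have log-modulus $\psi$).} The function $J_\sigma(\xi,\cdot)$ is an average of functions $j=C+w(\cdot,X_m)$, where $C\ge-m|g|$ is the sum in \eqref{eq:J}. If $C\ge0$, then $j$ has log-modulus $\psi$ because $n(X_m)\le n+m$.

If $C<0$, the path has visited a state of size at most $n_1$, so $|X_m|\le n_0$. Then $w(\cdot,X_m)$ has log-modulus $\psi_0=Abn_0^\gamma D_A$. By \eqref{eq:K}, $j$ is positive, and Bernoulli's inequality gives
\[
j(s+\tau)-j(s)\le(e^{\psi_0(\tau)}-1)\,w(s,X_m)\le\kappa(e^{\psi_0(\tau)}-1)\,j(s)\le(e^{\kappa\psi_0(\tau)}-1)\,j(s).
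\]
Since $\kappa\psi_0\le\psi$, the claim holds in this case too.

\emph{Step 2 (the amplitude drops).} If $\gamma=\frac12$, then $\psi=A\Lambda d_A$, and Lemma~\ref{lem:barrier} gives
\[
\frac{\psi''}{(\Lambda+\psi')^2}=-\frac{\beta^2\psi}{\Lambda^2}.
\]
If $\gamma<\frac12$, then $\psi'/\Lambda\to0$ as $n_0\to\infty$, uniformly in $A\le A_*$ and $n\ge n_0$. The same identity then holds up to a factor $1+o(1)$. In both cases Proposition~\ref{prop:block} applies, and $w(\cdot,x)$ has log-modulus
\[
Abn^\gamma D_A\Big(1+\frac mn\Big)^\gamma\Big(1-\frac{(1+o(1))\,vm\beta^2}{2b^2(n+m)}\Big)\le\Big(1-\frac{c_1}n\Big)Abn^\gamma D_A.
\]
By \eqref{eq:choice}, the inequality holds for large $n_0$ with a fixed $c_1\in(0,1)$.

We have $n\le N$, and $\log D_A$ is Lipschitz in $A\in[0,A_*]$, uniformly in $\tau$. So there is a fixed $c_2\in(0,1)$ such that $A'=(1-c_2/N)A$ satisfies $(1-c_1/n)AD_A\le A'D_{A'}$. We have proved
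\[
\mathsf B(N+m,A)\ \Longrightarrow\ \mathsf B\big(N,(1-c_2/N)A\big).
\]

\emph{Step 3 (iteration).} Starting from $\mathsf B(N+km,A_*)$, we obtain $\mathsf B(N,A)$ with
\[
A=A_*\prod_{i=0}^{k-1}\Big(1-\frac{c_2}{N+im}\Big).
\]
This product tends to zero as $k\to\infty$. Hence $w(t+\tau,x)\le w(t,x)$ for all $t$, $\tau\in[0,T]$ and $x$, and $w$ is constant in time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Choose $K$ so that $w\ge1$, and combine Lemma~\ref{lem:apriori} with Proposition~\ref{prop:descent}. In case (i), take $\gamma=\frac12$. In case (ii) we may assume $T\ge2\pi/a$, so that $\theta<1$, and we take $\gamma=\theta/2$. In case (iii), take any sufficiently small $\gamma>0$.
\end{proof}

\section{Oscillation Above the Critical Horizon}\label{sec:above}

We look for a solution whose logarithm is nearly a sinusoid. By \eqref{eq:F}, $\log F=\log w+\log(1+\partial_t\log w/\Lambda)$. The last term is concave in $\partial_t\log w$, so it is a minimum of tangent lines. Each tangent line produces another sinusoid, and we assign these to the children of the current vertex.

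\begin{proof}[Proof of Theorem~\ref{thm:above}]
Put $\omega=2\pi/T$, so that $\theta=\omega^2/a^2<1$. Let $\alpha\in(0,\frac12]$ be small, and put $\alpha_n=\alpha n^{(\theta-1)/2}$.

\emph{Step 1 (an approximate solution).} For $|x|\ge1$ we define
\[
w^0(t,x)=C_x\exp\operatorname{Re}(\zeta_xe^{i\omega t}).
\]
At the vertex $x_1$ of depth one take $C_{x_1}=1$ and $\zeta_{x_1}=\alpha a/(2\omega)$. At depth $n$, let $r_0,\dots,r_n$ be the midpoints of $n+1$ equal subintervals of $[-\alpha_n,\alpha_n]$, and set
\[
\zeta_{xj}=\zeta_x\Big(1+\frac{i\omega}{\Lambda_n(1+r_j)}\Big),\qquad\rho_nC_{xj}=C_x(1+r_j)e^{-r_j/(1+r_j)}.
\]
We have $(1-\alpha_k)^{-2}\le1+6\alpha_k$ and $\sum_k\alpha_k/k=O(\alpha)$. For small $\alpha$, it follows that
\[
|\zeta_x|^2\le\zeta_{x_1}^2\prod_{k=1}^{n-1}\Big(1+\frac{\theta(1+6\alpha_k)}k\Big)\le4\zeta_{x_1}^2n^\theta\qquad(|x|=n).
\]
Thus $r(t):=\partial_t\log w^0(t,x)/\Lambda_n=\operatorname{Re}(i\omega\zeta_xe^{i\omega t})/\Lambda_n$ lies in $[-\alpha_n,\alpha_n]$. By construction,
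\[
\rho_nw^0(t,xj)=w^0(t,x)\exp\Big(\log(1+r_j)+\frac{r(t)-r_j}{1+r_j}\Big).
\]
The exponent is the tangent to $\log(1+r)$ at $r_j$. On $[-\frac12,\frac12]$ it exceeds $\log(1+r)$ by an amount between $0$ and $2(r-r_j)^2$. Therefore
\begin{equation}\label{eq:approx}
1\le\frac{\rho_n\min_jw^0(t,xj)}{w^0(t,x)+\partial_tw^0(t,x)/\Lambda_n}\le e^{2\alpha^2/(n+1)^2}.
\end{equation}
The same tangent bound at $r=0$ gives $C_x\le n^4\exp(2\sum_{k<n}\alpha_k^2)$. Hence $w^0\le\exp(O(n^\theta))$.

\emph{Step 2 (an exact solution away from the root).} For $\varepsilon>0$ let $\smin_jz_j=-\varepsilon\log\big(\frac1{n+1}\sum_je^{-z_j/\varepsilon}\big)$, and for $\varepsilon=0$ let it be the minimum. This operation is monotone and commutes with adding constants. It lies between $\min_jz_j$ and $\min_jz_j+\varepsilon n$. For $|x|=n\ge1$ define
\[
\mathcal Mw(t,x)=\int_0^\infty e^{-\Lambda_ns}\Big(n+\smin_j\big[\Lambda_n\rho_nw(t-s,xj)\big]\Big)ds.
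\]
For $K_1>0$ and $C_1=2(1+\varepsilon)/a$, put
\[
\underline w=K_1w^0,\qquad\overline w=K_1e^{2\alpha^2/n}w^0+C_1n^2.
\]
By \eqref{eq:approx}, $\mathcal M\underline w\ge\underline w$. Also $\mathcal M\overline w\le\overline w$, because
\[
\frac1{n+1}+\frac1{(n+1)^2}\le\frac1n,\qquad C_1\big(n^2-\rho_n(n+1)^2\big)\ge\frac34C_1n\ge\frac{(1+\varepsilon)n}{\Lambda_n}.
\]
The iterates $\mathcal M^k\underline w$ therefore increase to a periodic fixed point $\tilde w$ with $\underline w\le\tilde w\le\overline w$. The fixed-point equation shows that $\tilde w$ is continuous in $t$, and then that it is $C^1$. It solves \eqref{eq:w} off the root, with $g=0$ and the value $0$ at the root.

At $x_1$, the maximum of $\tilde w$ is at least $K_1e^{\zeta_{x_1}}$, and its minimum is at most $K_1e^{2\alpha^2-\zeta_{x_1}}+C_1$. Since $\zeta_{x_1}>\alpha/2\ge\alpha^2$, we can fix $K_1$ so large that $\tilde w(\cdot,x_1)$ is not constant.

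Let $H_n$ be the time taken to reach the root from depth $n$. Its mean is $t_n=\sum_{k\ge n}(n/k)^4/\Lambda_k=O(\sqrt n)$. Iterating the fixed-point equation and using $\tilde w\ge0$ gives
\begin{equation}\label{eq:lower}
\tilde w(t,x)\ge\sum_{k\ge n}(n/k)^4k/\Lambda_k\ge nt_n.
\end{equation}

\emph{Step 3 (the root).} Let $\xi$ be a unit exponential variable independent of $H_1$. Choose $g$ so that $g(1+t_1)$ is the time average of $\tilde w(\cdot,x_1)$. Modulo $T$, the law of $\xi+H_1$ dominates a positive multiple of the uniform law. Convolution with it is thus a strict contraction on continuous periodic functions of mean zero. So there is a continuous periodic $\phi_0$ with
\[
\phi_0(t)=\E\phi_0(t-\xi-H_1)+\E\tilde w(t-\xi,x_1)-g(1+t_1).
\]
Put $\phi_n(t)=\E\phi_0(t-H_n)-gt_n$ for $n\ge1$. Conditioning on the first jump gives
\[
\phi_0'=-g+\tilde w(\cdot,x_1)+\phi_1-\phi_0,\qquad\phi_n'=-g+\Lambda_n\big(\rho_n\phi_{n+1}+(1-\rho_n)\phi_0-\phi_n\big).
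\]
A function of the depth contributes equally to all actions. Hence $w(t,x)=\tilde w(t,x)+\phi_{|x|}(t)$ solves \eqref{eq:w} at every state.

By \eqref{eq:lower}, $w\ge\min\phi_0+(n-g)t_n$ at depth $n\ge1$, so $w$ is bounded below. Also $w\le\exp(O(n^\theta))$. If $w$ were constant in time, then so would be $\phi_0$, then $\phi_1$, and then $\tilde w(\cdot,x_1)$, which is false. Thus $f(t,x)=gt-w(-t,x)$ has all the required properties.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

Below the horizon $2\pi/a$, the periodic BVP and the ACOE have the same solutions bounded above. Any uniqueness theorem for the ACOE within that class therefore transfers to the BVP. If the rates are $o(\sqrt n)$, then $a$ may be taken arbitrarily small and every horizon is covered. For rates $O(\sqrt n)$, every horizon is covered among solutions that are bounded above and of polynomial growth. Without a growth restriction, the equivalence can fail on all horizons beyond $2\pi/a$. Neither the stability of every policy nor entropy regularization prevents this.

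Three questions remain. At $T=2\pi/a$, Theorem~\ref{thm:below}(ii) excludes oscillating solutions of growth $\exp(O(n^\theta))$ for each $\theta<1$, but we have not settled unrestricted growth. Next, the action sets of Example~\ref{ex:tree} grow with the depth, and we do not know whether the threshold is attained with boundedly many actions or by a queueing network. Finally, \eqref{eq:causal} uses the fact that there is a single controller. In a zero-sum game, the strategies of both players must be transferred and the delay is not available. We expect a smaller critical horizon there, but have not proved this.

\appendix
\section{Proofs of the Auxiliary Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $z(y)$ solve
\[
z''=-\beta^2z(1-Az'),\qquad z(0)=1,\quad z'(0)=0.
\]
This is a stationary Burgers equation with a linear source, and we use its classical energy identity. We have $1-Az'(y)=\exp(A\beta^2\int_0^yz)>0$. As long as $z$ is positive, it is strictly concave and at most one, and $z''$ is bounded on bounded intervals. So $z$ has first zeros $y_-<0<y_+$. They are simple, and hence smooth in $A$.

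Multiply the equation by $z$ and integrate over $[y_-,y_+]$. The term $z^2z'$ integrates to zero, so $\int z'^2=\beta^2\int z^2$. Wirtinger's inequality gives $y_+-y_-\ge\pi/\beta$.

The map $y\mapsto y-Az(y)$ is an increasing diffeomorphism of $[y_-,y_+]$ onto itself. Define $D$ by $D(y-Az(y))=z(y)$. Then
\[
1+AD'=\frac1{1-Az'},\qquad D''=\frac{z''}{(1-Az')^3}=-\beta^2D(1+AD')^2.
\]
The function $D$ is strictly concave, vanishes at $y_\pm$ and has maximum one. Shrink $[y_-,y_+]$ toward the maximum point of $D$ by the factor $T/(y_+-y_-)\le\beta T/\pi$. The resulting interval has length $T$, and concavity gives $D\ge1-\beta T/\pi$ on it. Translating it to $[0,T]$ defines $d_A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Let $n=|x|$ be large, so that $\Lambda=2a\sqrt n$ dominates $\bar q$ on $\{|y|\le2n\}$. Constants below do not depend on $x$.

\emph{(i)} By \eqref{eq:w}, $\partial_tw\ge-(\Lambda+|g|)w$ at $x$. Periodicity gives $\osc\log w\le(\Lambda+|g|)T$.

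For the other parts we use \eqref{eq:J} with $m=n$. Put $\bar g=n|g|/\Lambda=O(\sqrt n)$, so that $J_\sigma+\bar g\ge0$.

\emph{(ii)} Let $W$ be the maximum of $w$ over all times and all states of size at most $2n$. For $|y|<2n$, the function $F(\cdot,y)$ is an infimum of functions of oscillation at most $W$, and it has the same time average as $w(\cdot,y)$. Hence $F(\cdot,y)\le2W$.

Fix $t$ and $\tau\in[0,T]$. Let $\sigma$ be a strategy for the starting time $t+\tau$ that is within $1/n$ of the infimum in \eqref{eq:F} at every step and for every history. Its actions satisfy $(c-g)/\Lambda\le3W$. Therefore
\[
\E_\Lambda J_\sigma(\xi,t+\tau-S(\xi))\le w(t+\tau,x)+1,\qquad J_\sigma+\bar g\le(3n+1)W+\bar g\le e^{C_2n^\theta}.
\]

Put $s_0=n/(2\Lambda)$ and $\delta=\tau/s_0=O(n^{-1/2})$. Let $S_i=\xi_1+\dots+\xi_i$, and define a causal transform through its partial sums $\hat S_i=S_i+\delta\min(S_i,s_0)$. Let $N=\#\{i\le n:S_i\le s_0\}$. This is a Poisson variable of mean $n/2$, capped at $n$. For $z>0$, the event $\Omega=\{n/2-z\sqrt n\le N<n\}$ fails with probability at most $e^{-z^2}+e^{-n/6}$.

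On $\Omega$ we have $S(\hat\xi)=S(\xi)+\tau$, and the injective map $\xi\mapsto\hat\xi$ has Jacobian $(1+\delta)^N$. The law of $\hat\xi$ restricted to $\Omega$ thus has density $e^{\Lambda\tau}(1+\delta)^{-N}$ with respect to the law of $\xi$, on the image of $\Omega$. Since $\Lambda\tau=\delta n/2$, the logarithm of this density is at most $\delta^2n/4+\delta z\sqrt n\le C_3(1+z)$. By \eqref{eq:causal},
\[
w(t,x)+\bar g\le e^{C_3(1+z)}\big(w(t+\tau,x)+1+\bar g\big)+(e^{-z^2}+e^{-n/6})\,e^{C_2n^\theta}.
\]
Take $z^2=C_2n^\theta$. The last term is bounded because $\theta<1$. Since $w\ge1$, we obtain $w(t,x)\le\exp(O(n^{\theta/2}))\,w(t+\tau,x)$.

\emph{(iii)} Now $J_\sigma(\xi,s)=J(s)$ depends on neither $\sigma$ nor $\xi$, so $w(t,x)+\bar g=\E_\Lambda(J+\bar g)(t-S(\xi))$. The gamma variable $S(\xi)$ has variance $1/(4a^2)$. Its centered density is unimodal and converges uniformly to a normal density. Its density modulo $T$ therefore lies between two positive constants for large $n$. Hence $\max_tw(t,x)\le C_4(\min_tw(t,x)+\bar g)$, which gives the claim.
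\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Choose $b,v,\beta$ as in \eqref{eq:choice}. Take $m$ from Proposition~\ref{prop:block} with $\mathcal D=\{d_0\}$ and $L=2$. Define $n(x)$ as before, with $n_0$ large. For some $A>0$, the bound
\begin{equation}\label{eq:additive}
w(t+\tau,y)-w(t,y)\le A\,n(y)^\gamma d_0(\tau)
\end{equation}
holds at all states.

Suppose that \eqref{eq:additive} holds for $|y|\le N+m$, where $N\ge n_0$. Fix $x$ with $|x|\le N$, and put $n=n(x)$ and $\Lambda=b\sqrt{n+m}$. Add a large constant $K'$ to $w$. Then $J_\sigma\ge K'-C$, with $C$ independent of $K'$, $\sigma$ and $\xi$. So $J_\sigma(\xi,\cdot)$ has log-modulus $A(n+m)^\gamma d_0/(K'-C)$. Apply Proposition~\ref{prop:block}, take logarithms, multiply by $K'$ and let $K'\to\infty$. This gives
\[
w(t+\tau,x)-w(t,x)\le A(n+m)^\gamma\Big(1-\frac{vm\beta^2}{2b^2(n+m)}\Big)d_0(\tau)\le\Big(1-\frac{c_1}N\Big)An^\gamma d_0(\tau)
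\]
for a fixed $c_1\in(0,1)$. Step 3 of the proof of Proposition~\ref{prop:descent} now shows that $w$ is constant in time.

For sharpness, consider the chain on $\{1,2,\dots\}$ that jumps from $n$ to $n+1$ at rate $a\sqrt n$. With $c=g=0$ and $\omega=2\pi/T$, the function
\[
w(t,n)=\operatorname{Re}\Big[e^{i\omega t}\prod_{k=1}^{n-1}\Big(1+\frac{i\omega}{a\sqrt k}\Big)\Big]
\]
solves \eqref{eq:w} and is $O(n^{\omega^2/(2a^2)})=O(n^{2\pi^2/(aT)^2})$.
\end{proof}

\end{document}
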